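# Provable benefits of deep representation learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora and Risteski proposed two tests for a theory of representation learning: an encoder should be efficiently learnable from unlabeled data, and it should achieve something that simpler methods cannot. They studied linear and log-linear models. We meet both tests for dense nonlinear networks whose depth grows polynomially with their width.

The data are outputs of an invertible network of width $n$ and depth $L\le n^{1/10}$, with random orthogonal weights and a hidden Gaussian input. For a class of smooth activations, we recover all the weights, the representation at every layer, and the distribution, from unlabeled samples alone. The running time is polynomial, with an exponent that does not depend on $L$. This holds even though the encoder amplifies errors exponentially in $L$. In the same model, fixed similarity rules and kernels are exponentially weak, and the learned encoder reduces the number of labels needed from $\Omega(n/\log n)$ to $O(\log n)$.

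## 1 Introduction

A basic hope behind deep learning is that many levels of representation can be extracted from unlabeled data, after which classification becomes easy. Arora and Risteski [AR17] formalized the goal for a single level and left richer models, including those with many levels, for future work. As far as we know, the published polynomial-time guarantees for nonlinear generative networks still need very few layers, or else a sparse or tree-like architecture of at most logarithmic depth.

There are two obstacles. First, the input to a hidden layer has a complicated unknown distribution, and this biases estimates of that layer. Second, errors compound. In our model an error in the layer next to the data is multiplied by about $\Lambda^L$, for a constant $\Lambda>1$, before it reaches the latent vector. That layer must therefore be learned to exponentially high accuracy from polynomially many samples.

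We overcome both obstacles (Section 4). The amplification of errors is itself what makes the accuracy possible: once $m$ layers are roughly known, an error of size $\Lambda^{-m}$ in the first layer is visible in the $m$-th. We construct statistics that read off these errors separately for each row of each layer, and that are almost unaffected by the layers not yet learned. We then show that the resulting encoder is much more powerful than pairwise similarity, kernels, and purely supervised learning (Section 5).

## 2 The framework

In [AR17], a datapoint $x$ is generated from a latent vector $h$, and labels are functions of $h$. A map $f$ is a *$(\gamma,\beta)$-valid encoder* if $|f(x)-h|\le(1-\gamma)|h|$ with probability at least $\beta$. Our generator is deterministic, so we take this probability over $h$. The order and signs of the coordinates of $h$ cannot be identified from data, and we recover $h$ up to these.

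### 2.1 Relation to other results on representation learning

**Generative networks.** The closest result in spirit is [ABGM14], which learns random sparse threshold networks layer by layer. There the number of active units multiplies at each layer, which limits the depth to $O(\log n)$. Efficient algorithms are also known for one-layer ReLU generators [WDS19] and for two-layer polynomial generators [CLLZ23]. Allen-Zhu and Li [AL23a] treat $O(1)$ sparsely active layers when a linear image of every layer is observed. With worst-case weights, even one hidden layer is hard for statistical query algorithms [CLL22].

**Hierarchical models with labels.** Mossel [Mos16] and Ren, Dandi, Krzakala and Lee [RDKL26] learn tree-structured models, whose depth is logarithmic in the size of a datapoint. Daniely, Srebro and Vardi [DSV23] give an approximation scheme for random networks of constant depth. The idea that later layers can repair earlier ones appears in [AL23b] as *backward feature correction*, for supervised learning of quadratic networks of slowly growing depth.

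**Techniques we build on.** Our rough estimate of a new layer uses fourth moments, as in independent component analysis [FJK96], together with random contraction and spectral truncation of tensors [MSS16, SS17]. Moment conditions that are insensitive to a nuisance to high order are familiar in statistics [MSZ18]. Tracking the inner product of two inputs through a random network follows [PLR+16].

## 3 The generative model

Let $W_1,\dots,W_L$ be independent Haar-distributed $n\times n$ orthogonal matrices, drawn once. Let $\sigma$ be a known activation, applied coordinatewise. A datapoint $x=x_0$ is generated by
$$x_L=h\sim N(0,I_n),\qquad y_\ell=\sigma(x_\ell),\qquad x_{\ell-1}=W_\ell^{\top}y_\ell\quad(\ell=L,\dots,1).$$
The exact encoder computes $y_\ell=W_\ell x_{\ell-1}$ and $x_\ell=\sigma^{-1}(y_\ell)$. We write $\hat y_\ell,\hat x_\ell$ for the same recursion run with estimates $\hat W_\ell$. This is the architecture of Gaussianization flows [CG00, MSSE20].

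Throughout, $\xi\sim N(0,1)$. We make two assumptions.

**(A1)** $\sigma$ is smooth, odd, nonlinear, and concave on $[0,\infty)$. Its derivatives of order at least one are bounded, $\inf\sigma'>0$, and $\mathbb E\sigma(\xi)^2=1$.

**(A2)** If $P,Q,R$ are polynomials with $P(t,\sigma)\sigma''+Q(t,\sigma)\sigma'+R(t,\sigma)\sigma'^2\equiv0$, then $P=Q=R=0$.

An example is the leaky sigmoid $\sigma(t)=\alpha t+\beta\,\mathrm{erf}(t)$, with $\alpha,\beta>0$ normalized as in (A1). By Liouville's theorem that erf is not elementary, $t,\sigma,\sigma'$ are algebraically independent. Since $\sigma''=-2t(\sigma'-\alpha)$, (A2) follows.

Put $D=1/\sigma'$ and
$$a=\mathbb E\,\xi\sigma,\quad \theta=\mathbb E\,\xi\sigma\sigma',\quad \kappa=\mathbb E\,\sigma^4-3,\quad \mu=\mathbb E\,\xi\sigma D,\quad \chi=\mathbb E\,D^2,\quad \Lambda=\max(\mu,\sqrt\chi),$$
with all functions evaluated at $\xi$. Nonlinearity gives $0<a<1$. Concavity gives $t\sigma'\le\sigma$ for $t>0$, so $0<\theta<1<\mu\le\Lambda$. If $t_0>0$ solves $\sigma(t_0)=t_0$, then $(\sigma^2-t^2)(\sigma^2+t^2-2t_0^2)\le0$, and taking expectations gives $\kappa<0$.

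**Conventions.** We always assume that $L\le n^{1/10}$ and that $n$ is large. $\mathbb E_h$ averages over $h$ with the weights fixed, while $\mathbb E$ and $\|\cdot\|_p$ average over the weights too. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ never depend on $n$ or $L$, and $\tilde O$ hides powers of $\log n$. An arithmetic operation, or an evaluation of one of finitely many fixed univariate functions, counts as one step.

## 4 Efficient and provable learning of all layers

**Theorem 4.1.** Fix $\sigma$ satisfying (A1) and (A2), and a constant $A>0$. There is a constant $C=C(\sigma,A)$ and an algorithm with the following guarantee for every given $L\le n^{1/10}$. It uses $n^C$ unlabeled samples and $n^C$ time. With probability $1-O(n^{-1/10})$ over the weights, the samples and its own randomness, it outputs $\hat W_1,\dots,\hat W_L$ such that, for some signed permutation matrices $\Pi_\ell$ with $\Pi_0=I$:

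1. $\|\hat W_\ell-\Pi_\ell W_\ell\Pi_{\ell-1}^\top\|_F\le n^{-A}\Lambda^{-(L-\ell)}$ for all $\ell$.
2. With probability $1-e^{-cn^{1/5}}$ over $h$, we have $|\hat x_\ell-\Pi_\ell x_\ell|\le n^{-A}$ for all $\ell$. In particular, $f(x)=\hat x_L$ is a $(1-n^{-A},1-e^{-cn^{1/5}})$-valid encoder for $\Pi_Lh$.
3. The distribution of $f^{-1}(h)$ is within total variation distance $n^{-A}$ of the data distribution.

We describe the algorithm and the main ideas here. The full proof is in Appendices A–D.

### 4.1 Null functions

Call a function $\varphi$ of polynomial growth *$K$-null* if $\mathbb E[\varphi(\xi)\,\xi^j\sigma(\xi)^k]=0$ for all $0\le j,k\le K$.

A hidden unit with value $t$ interacts with the deeper layers through $t$, and with the shallower layers through $\sigma(t)$. Both interactions are weak. A null function of the unit should therefore be almost uncorrelated with the rest of the network.

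To state this precisely, call a random variable *deep* for layer $\ell$ if it is a function of $(h,W_{\ell+2},\dots,W_L)$. For $\ell=L$ only constants count as deep. Call it *shallow* for layer $\ell$ if it is a function of $(x_{\ell-1},W_1,\dots,W_{\ell-1})$. Call it *$C$-tame* if its $L^p$ norm is $O_p(n^C)$ for every $p$.

**Lemma 4.2.** For all constants $C,B$ there is a $K$ such that the following holds. Let $u$ be deep and $v$ shallow for a layer $\ell\ge1$, both $C$-tame. Let $b(x)$ be a fixed $K$-null function of one coordinate of $x$, times a fixed function of polynomial growth of at most two other coordinates. Then
$$\big\|\mathbb E_h[u\,b(x_\ell)\,v]\big\|_2=O(n^{-B}).$$

The proof is in Appendix C. No smoothness of $u$ or $v$ is assumed. This matters because the functions we use may oscillate on exponentially small scales.

An *error* passing through the unit is multiplied by $D(t)$. Under (A2), null functions can detect this factor, or cancel it.

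**Lemma 4.3.** For every $K$ there are smooth compactly supported functions $\phi,\omega$ (even) and $\psi$ (odd) such that all of
$$\phi,\quad \phi D-1,\qquad \omega,\quad (1-\omega)D,\qquad \psi\circ\sigma,\quad \psi'\circ\sigma-1$$
are $K$-null.

*Proof.* A smooth compactly supported function can be given arbitrary Gaussian inner products with finitely many linearly independent continuous functions. Let $p,q$ range over polynomials in $(t,\sigma)$ of degree at most $K$ in each variable. By (A2), $q+Dp=0$ forces $p=q=0$. This gives $\phi$ and $\omega$.

For $\psi$, put $\tilde\psi=\psi\circ\sigma$, so that $\psi'\circ\sigma=\tilde\psi'D$. Integration by parts gives $\mathbb E[\tilde\psi'Dp]=\mathbb E[\tilde\psi\,\mathcal Lp]$, where
$$\mathcal Lp=\sigma''D^2p+D(tp-\partial_1p)-\partial_2p .$$
By (A2), $q+\mathcal Lp=0$ forces $p=q=0$. So we can require $\mathbb E[\tilde\psi q]=0$ and $\mathbb E[\tilde\psi\,\mathcal Lp]=\mathbb Ep$. Passing to even or odd parts preserves all the conditions. ∎

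### 4.2 The algorithm

Let $D_\ell=\mathrm{diag}\,D(x_\ell)$. The Jacobian of $y_m$ with respect to $y_i$ is
$$J_{m,i}=W_mD_{m-1}\cdots W_{i+1}D_i,\qquad J_{m,m}=I.$$
Fix a stage $m$. For a layer $i\le m$ and a row $r$, define
$$k_{i,r}=\Lambda^{i-m}J_{m,i+1}W_{i+1}e_r,\qquad M_{i,r}=|k_{i,r}|^2\,x_{i-1}x_{i-1}^\top,$$
$$s_{i,r}=\langle\psi(y_m),k_{i,r}\rangle\ \phi(x_{i,r})\ \Big(1-\sum_{d=1}^n\omega(x_{i-1,d})\Big)\,x_{i-1}.$$
For $i=m$, take $k_{m,r}=e_r$ and omit the factor $\phi$. For $i=1$, omit the factor containing $\omega$. Hats denote these quantities computed from $x$ with the current estimates, and "avg" denotes an average over polynomially many fresh samples.

For $m=1,\dots,L$, the algorithm performs two steps.

1. **Extend.** Find rough estimates of the rows of $W_m$ from the fourth moments of $\hat x_{m-1}$ (Appendix B). Refine each by $O(\log n)$ iterations of
$$w\leftarrow w-\mathrm{avg}\big[\psi(\langle w,\hat x_{m-1}\rangle)\,\hat x_{m-1}\big].$$
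2. **Correct.** Simultaneously for all $i\le m$ and all $r$, subtract $\Lambda^{i-m}(\mathrm{avg}\,\hat M_{i,r})^{-1}\,\mathrm{avg}\,\hat s_{i,r}$ from row $r$ of $\hat W_i$.

We measure progress by the scaled error
$$\varepsilon_m=\max_{i\le m}\Lambda^{m-i}\|\hat W_i-W_i\|_F .$$
The extension step multiplies this error by a fixed power of $n$. The correction step roughly squares it, which more than repays that loss.

The reason is that, to first order, $\mathbb E_h\hat s_{i,r}$ depends only on the error in row $r$ of layer $i$. The factor $\psi$ measures the error that has reached layer $m$, with negligible bias from the unknown deeper layers. The factor $\phi$ discards all error that did not pass through unit $r$ of layer $i$. The factor containing $\omega$ discards all error that was already present in layer $i-1$.

## 5 The power of the learned representation

### 5.1 Separation from pairwise similarity and kernels

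**Setup:** Two datapoints $x,x'$ are generated by the same random network from independent $h,h'$. Labels are given by a fixed function $l(h)\in\{\pm1\}$ of mean zero.

**Theorem 5.1.** The joint law of $(h,h')$ and $(x,x')$ is within total variation distance $\epsilon_L=n^Ce^{-cL}$ of the product of their marginal laws. Consequently, for rules and kernels chosen independently of the weights:

1. If a rule declares $x,x'$ to be neighbors with probability $p$, based on the pair alone, then neighbors share a label with probability $\frac12\pm\epsilon_L/p$.
2. If $\mathsf k$ is a kernel with $\mathsf k(x,x)\le1$, then $\mathbb E\sup_{\|F\|_{\mathsf k}\le R}\big(\mathbb E_h[l(h)F(x)]\big)^2\le2R^2\epsilon_L$.

At depth $n^{1/10}$, then, two points whose distance is among the smallest $1/\mathrm{poly}(n)$ fraction are essentially no likelier to share a label than two random points. A kernel predictor needs norm $e^{\Omega(n^{1/10})}$ even to correlate with $\mathrm{sgn}(h_1)$. The proof is in Appendix E.

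### 5.2 Semi-supervised learning with the encoder

**Setup:** The label is $\mathrm{sgn}(h_j)$ for an unknown coordinate $j$.

**Proposition 5.2.** Given the encoder $f$ of Theorem 4.1, $O(\log n)$ labeled samples suffice to reach error $O(n^{-A})$, with probability $1-o(1)$.

*Proof.* One of the $2n$ classifiers $\pm\mathrm{sgn}(f(x)_k)$ has error $O(n^{-A})$. Each of the others is correct with probability at most $\frac12+o(1)$. With probability $1-o(1)$, only the first is consistent with $3\log_2n$ samples. ∎

**Theorem 5.3.** Let $1\le t<n$. Any algorithm that sees $t$ labeled samples and no unlabeled ones labels a new datapoint correctly with probability at most $\frac12+O(\sqrt{t\log n/n})$.

*Proof.* Reveal $j$, the matrices $W_1,\dots,W_{L-1}$, and the latent vectors $h^{(1)},\dots,h^{(t)}$ of the samples. All entropies below are conditional on these vectors. Let the rows of a $t\times n$ matrix $U$ be an orthonormal basis for the span of the $\sigma(h^{(i)})$, and let $Y=\sigma(h)$ for the new point. Since $W_L$ is Haar, the algorithm's view depends on $h$ only through $V=(UY,|Y|^2)$.

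Let $S$ be the vector of signs of $h$. By independence and symmetry of the coordinates, $I(S_j;V)\le I(S;V)/n$. The differential entropy of $V$ is at most $O(t+\log n)$, by its variances.

For a lower bound on the entropy given $S$, use Cauchy–Binet to choose $t$ columns $\mathcal C$ with $|\det U_{\mathcal C}|\ge n^{-t/2}$. Pick one more column $e$, and condition on all remaining coordinates of $Y$. The map $(Y_{\mathcal C},Y_e)\mapsto V$ is at most two-to-one, with Jacobian
$$2|\det U_{\mathcal C}|\cdot|Y_e-Y_{\mathcal C}^\top U_{\mathcal C}^{-1}U_e| .$$
Given $S$, the coordinates of $Y$ are independent with bounded densities. So the entropy of $(Y_{\mathcal C},Y_e)$ is at least $-O(t)$, and the expected log-Jacobian is at least $-O(t\log n)$. Hence $I(S;V)=O(t\log n)$, and Pinsker's inequality finishes the proof. ∎

## 6 Conclusion

Unlabeled data can reveal polynomially many levels of dense nonlinear representation in polynomial time, even when pairwise geometry retains almost no trace of the latent vector.

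The result has clear limits. The weights are random and orthogonal, the samples are noiseless, and the polynomial is large. Our assumptions exclude leaky ReLU, and (A2) fails for $\alpha t+\beta\tanh t$. We do not know whether gradient descent on the likelihood performs a similar correction of earlier layers.

## A Preliminaries

We use four standard facts.

**(F1)** [Eat89] Let $X$ be uniform among $n\times d$ matrices with $X^\top X=nG$, where $d\in\{1,2\}$. Any $s=O(n^{1/3})$ rows of $X$ form a matrix $A$ with density
$$c_{n,s}\det(G)^{-s/2}\det(I-G^{-1}A^\top A/n)^{(n-s-d-1)/2}$$
on $\{A^\top A\prec nG\}$, where $c_{n,s}=(2\pi)^{-sd/2}(1+o(1))$. Write $\varrho_G(A^\top A)$ for its ratio to the standard Gaussian density. Expanding the logarithm shows that $\varrho_G=1+o(1)$ when $\|A\|_F^2=O(n^{1/3})$ and $\|G-I\|=O(n^{-2/5})$.

**(F2)** [AH12] For $F:\mathbb R^n\to\mathbb R$, let $F_k$ be its spherical harmonic component of degree $k$, taken on each sphere about the origin. Let $\zeta$ be a uniform unit vector, $U$ a Haar matrix, and $\rho$ the cosine of the angle between $y$ and $y'$. Then
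$$\mathbb E_U[F_k(Uy)F_{k'}(Uy')]=\mathbf 1_{k=k'}\,P_k(\rho)\,\mathbb E_\zeta[F_k(|y|\zeta)F_k(|y'|\zeta)].$$
Here $P_k(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta_1')^k$, with $\zeta'$ uniform on $S^{n-2}$. Also $F_{\le k}(x)=\mathbb E_\zeta[F(|x|\zeta)\,Q_k(\langle x,\zeta\rangle/|x|)]$, where $Q_k$ is a polynomial of degree $k$ with coefficients $n^{O(k)}$.

**(F3)** A polynomial $Y$ of degree $k$ in the entries of a Haar matrix satisfies $\|Y\|_p\le C_{p,k}\|Y\|_2$. This is hypercontractivity [Gro75] on each component of $O(n)$. The log-Sobolev constant is $O(1/n)$ [Mec19], and such polynomials involve only Laplace eigenvalues $O_k(n)$.

**(F4)** [Tro12] For symmetric $n\times n$ matrices $A_j$ and independent standard normals $\xi_j$, we have $\Pr[\|\sum\xi_jA_j\|\ge t]\le2n\exp(-t^2/(2\|\sum A_j^2\|))$.

Let $x_\ell,x'_\ell$ be the trajectories of independent $h,h'$, and let $G_\ell$ be their $2\times2$ Gram matrix divided by $n$. Let $G^*_\ell$ be the same matrix for $x_\ell$ and $Ux'_\ell$, where $U$ is an independent Haar matrix. Write $\|\cdot\|_{\max}$ for the largest absolute entry.

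**Lemma A.1.**

1. For $n^{-1/2}\log n\le t\le n^{-2/5}$, we have $\Pr[\max_\ell\|G_\ell-I\|_{\max}>t]\le e^{-cnt^2}$. Moreover, $|x_\ell|\le|h|+C\sqrt n$ always.
2. For a fixed homogeneous polynomial $p$ of degree $k$, we have $\mathbb Ep(G_\ell-I)=\mathbb Ep(G^*_\ell-I)+\tilde O(n^{-(k+1)/2})$.

*Proof.* By concavity, $|\sigma(t)|\le\alpha|t|+C$ for some $\alpha<1$. This gives the deterministic bound.

By rotation invariance, $G_L,G_{L-1},\dots$ is a Markov chain. One step draws an $n\times2$ standard Gaussian matrix $Z$, sets $\bar G=Z^\top Z/n$, and applies
$$G\mapsto F(\bar G^{-1/2}G^{1/2}),\qquad F(M)=\sigma(ZM)^\top\sigma(ZM)/n.$$
The derivative of $F$ at $I$ in a symmetric direction $H$ has mean $2\Theta\circ H$. Here $\circ$ is the entrywise product, and $\Theta$ has diagonal entries $\theta$ and off-diagonal entries $a^2$.

Fix a small constant $c'$. By Bernstein's inequality, except with probability $e^{-cnt^2}$, the averages $\bar G$, $F(I)$ and $F'(I)$ are within $c't$ of their means. Except with probability $e^{-cn^{2/3}}$ we also have $\frac1n\sum_i|Z_i|^3=O(1)$, which bounds $F''$ near $I$. On these events, for $\|G_\ell-I\|_{\max}\le t$, Taylor's theorem gives
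$$G_{\ell-1}-I=\Theta\circ(G_\ell-I)+\frac1n\sum_{i}\Xi(Z_i)+O(t^2),\tag{1}$$
where $\Xi(z)=\sigma(z)\sigma(z)^\top-I-\Theta\circ(zz^\top-I)$. The derivative of the step there is $H\mapsto\Theta\circ H+O(t\|H\|)$. Since $\theta,a^2<1$, part 1 follows by induction.

For part 2, take $t=n^{-1/2}\log n$ and unroll (1). Outside an event of probability $n^{-\omega(1)}$, and up to $O(t^2)$, the matrix $G_\ell-I$ is an average of $n$ i.i.d. centered matrices with bounded moments. The off-diagonal entry of $\Xi$ has variance $1-a^4$. So the off-diagonal entry of each summand has variance
$$a^{4(L-\ell)}+(1-a^4)\sum_{j<L-\ell}a^{4j}=1.$$
By oddness it is uncorrelated with the diagonal entries.

Thus the moments of $\sqrt n(G_\ell-I)$ agree up to $\tilde O(n^{-1/2})$ with those of a Gaussian matrix whose off-diagonal entry is an independent $N(0,1)$. The same holds for $G^*_\ell$. It has the same diagonal, and its off-diagonal entry is $(G_{11}G_{22})^{1/2}\zeta_1$ with $\zeta$ independent. ∎

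The next lemma says that only low harmonics of a test function survive a random rotation.

**Lemma A.2.** Let $u$ be deep for layer $\ell\ge0$, and let $F$ be a function on $\mathbb R^n$ determined by $W_1,\dots,W_\ell$. For fixed $k$,
$$\|\mathbb E_h[u\,F_{>k}(x_\ell)]\|_2\le\tilde O(n^{-k/4})\,\|u\|_8\,\|F(x_\ell)\|_8.$$

*Proof.* For $\ell=L$ the left side is zero. Otherwise, write its square using two copies $h,h'$, and average over $W_{\ell+1}$ by (F2). Let $N(R)$ be the $L^2$ norm of $F$ on the sphere of radius $R$. By Cauchy–Schwarz the result is at most
$$\mathbb E\Big[|uu'|\,N(|x_\ell|)\,N(|x'_\ell|)\sup_{j>k}|P_j(\rho)|\Big].$$
The formula for $P_j$ bounds the supremum by $O(|\rho|^k+n^{-k/2})$, whose $L^2$ norm is $\tilde O(n^{-k/2})$ by Lemma A.1. Jensen's inequality gives $\|N(|x_\ell|)\|_8\le\|F(x_\ell)\|_8$. Now apply Hölder's inequality. ∎

**Lemma A.3.** Let $\nu:\mathbb R^d\to\mathbb R^q$ be smooth, with $1,\nu_1,\dots,\nu_q$ linearly independent. Let $S_N=\sum_{i\le N}\nu(Z_i)$ for independent standard Gaussians $Z_i$, and fix $J$. Then the law of $S_N$ is within total variation $O(e^{-cN})$ of a density whose derivatives of order $J$ have $L^1$ norm $O(N^{-J/2})$.

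*Proof.* The partial derivatives of $\nu$, taken over all points, span $\mathbb R^q$. So $(z_1,\dots,z_q)\mapsto\sum\nu(z_i)$ is a submersion somewhere, and the law of $S_q$ dominates a multiple of Lebesgue measure on a ball. It is therefore a mixture that gives positive weight to a density $\pi$ of finite Fisher information.

Except with probability $O(e^{-cN})$, the sum $S_N$ contains $\Omega(N)$ independent summands of law $\pi$. Divide these into $J$ groups of size $\Omega(N)$. The sum of a group has Fisher information $O(1/N)$, so the gradient of its density has $L^1$ norm $O(N^{-1/2})$. Place one derivative on each group. ∎

## B The extension step

A function has *rank* at least $k$ if it is orthogonal, under Gaussian measure, to all polynomials of degree less than $k$. Ranks add for products of functions of distinct variables.

**Lemma B.1.** Fix a function $F:\mathbb R^s\to\mathbb R$ of polynomial growth and rank at least $k$. With probability $1-O(n^{-1/10})$, for all layers $\ell$ and all tuples $S$ of $s$ distinct coordinates,
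$$|\mathbb E_hF(x_{\ell,S})|\le n^{-k/4+1/9}.$$
If $F$ is odd in one of its arguments, the bound improves to $n^{-k/4-1/9}$.

*Proof.* The case $\ell=L$ is immediate, so let $\ell<L$. The second moment of $\mathbb E_hF(x_{\ell,S})$ is $\mathbb E\,\mathcal K(G_\ell)$, where
$$\mathcal K(G)=\mathbb E[F(x_{\ell,S})F(x'_{\ell,S})\mid G_\ell=G].$$
At a cost of $n^{-\omega(1)}$, restrict to $\|G-I\|_{\max}\le n^{-1/2}\log n$ and, in (F1), to $\|A\|_F\le\log n$. Up to a factor $1+o(1)$ that depends only on $n$, the ratio $\varrho_G$ equals
$$\det(G)^{-s/2}\exp\Big(\tfrac12\mathrm{tr}\,A^\top A-\sum_{j\ge1}\frac{n-s-3}{2j\,n^j}\,\mathrm{tr}\,(G^{-1}A^\top A)^j\Big).$$
Expand this in the small quantities $G-I$ and $n^{-1/2}$. A term of total order $j$ is a polynomial in $A$ of degree at most $2j$. Since $F\otimes F$ has rank at least $2k$, the terms of order less than $k$ integrate to zero. So, up to the same factor,
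$$\mathcal K(G)=p(G-I,n^{-1/2})+\tilde O(n^{-(k+1)/2})$$
for a fixed homogeneous polynomial $p$ of degree $k$.

The second moment is therefore $\tilde O(n^{-k/2})$. If $F$ is odd in an argument, then $\mathbb E\,\mathcal K(G_\ell^*)=0$, and Lemma A.1(2) improves the second moment to $\tilde O(n^{-(k+1)/2})$.

To make the bound uniform in $S$, split $x\mapsto F(x_S)$ at a large constant harmonic degree. The high part is negligible for all $S$ and $\ell$, by Lemma A.2, Markov's inequality and a union bound.

The $\mathbb E_h$ of the low part is a polynomial of bounded degree in $W_{\ell+1}$. Its second moment given the other weights does not depend on $S$, and has expectation at most the second moment computed above. With probability $1-n^{-1/5}$ it exceeds that expectation by a factor of at most $n^{1/5}$. By (F3), all $S$ then obey the corresponding bound up to a further factor $n^{1/200}$, except with probability $n^{-\omega(1)}$. Since $\frac1{10}+\frac1{200}<\frac19<\frac14-\frac19$, a union bound over the layers finishes the proof. ∎

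Let $\mathrm{He}_k(y)$ be the $k$-th Hermite tensor. An entry whose distinct indices $i_1,\dots,i_s$ have multiplicities $m_1,\dots,m_s$ equals $\prod_j\mathrm{He}_{m_j}(y_{i_j})$. This tensor commutes with rotations. Put $T_\ell=\mathbb E_h\mathrm{He}_4(y_\ell)$.

**Lemma B.2.** With probability $1-O(n^{-1/10})$, for all $\ell\ge1$, all $i$ and all unit vectors $v$:

(a) $\|\mathbb E_hy_\ell y_\ell^\top-I\|=o(1)$.

(b) $\|T_\ell(e_i,\cdot,\cdot,\cdot)\|_F=O(1)$ and $\|T_\ell(e_i,e_i,\cdot,\cdot)-\kappa e_ie_i^\top\|_F=o(1)$.

(c) $|T_\ell(v^{\otimes4})|\le|\kappa|\max(\max_i v_i^2,\,a^4)+o(1)$ and $\mathbb E_h\langle v,y_\ell\rangle^4\le4+|\kappa|$.

*Proof.* We compare $\mathbb E_h\mathrm{He}_k(y_\ell)$ with $a^k\mathbb E_h\mathrm{He}_k(x_\ell)$. The latter is $a^k$ times a rotation of $\mathbb E_h\mathrm{He}_k(y_{\ell+1})$, and it vanishes for $\ell=L$. So a bound on the difference in a rotation-invariant norm sums geometrically over the layers. Note that $\sigma^2-1$ has rank at least 2 and $\sigma-at$ has rank at least 3.

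*(a)* For $k=2$, off-diagonal entries of the difference come from an odd function of rank at least 4. Diagonal entries come from a function of rank at least 2. By Lemma B.1 the difference has operator norm $O(n^{-1/9})$.

*(b)* Let $\Delta_\ell=T_\ell-\kappa\sum_ie_i^{\otimes4}-a^4\mathbb E_h\mathrm{He}_4(x_\ell)$. Lemma B.1 bounds its entries as follows.

| indices | rank at least | odd in an argument | bound |
|---|---|---|---|
| $ijkl$ | 6 | yes | $n^{-3/2-1/9}$ |
| $iijk$ | 4 | yes | $n^{-1-1/9}$ |
| $iiij$ | 2 | yes | $n^{-1/2-1/9}$ |
| $iijj$ | 4 | no | $n^{-1+1/9}$ |
| $iiii$ | 2 | no | $n^{-1/2+1/9}$ |

The last four rows also hold for $T_\ell-\kappa\sum e_i^{\otimes4}$, which gives the second claim of (b).

By the table, each slice $\Delta_\ell(e_i,\cdot,\cdot,\cdot)$ has norm $O(n^{-1/9})$. Unrolling the recursion gives $T_{\ell+1}=T'+T''$, with two parts:

- $T'$ is a geometrically weighted sum of rotations of $\kappa\sum e_i^{\otimes4}$, so its slice in any unit direction has norm $O(1)$.
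- $T''$ is a geometrically weighted sum of rotations of the $\Delta$'s, so $\|T''\|_F=O(n^{1/2-1/9})$.

The direction $W_{\ell+1}e_i$ is uniform and independent of $T''$. Except with probability $n^{-\omega(1)}$, the slice of $T''$ in this direction has norm at most $\|T''\|_F\,n^{-1/2}\log n=o(1)$. This proves the first claim.

*(c)* We first show that
$$\|\mathbb E_h\mathrm{He}_6(y_\ell)\|_F=O(n^{8/9}).\tag{2}$$
It suffices that an entry of the $k=6$ difference with $s$ distinct indices be at most $n^{1-s/2-1/9}$. For $s\ge3$, its function is odd in an argument and has rank at least $2s-4$. The one exception is the pattern $iijjkk$, of rank at least 6. For $s=2$ the rank is at least 2, and for $s=1$ rank 0 suffices. Lemma B.1 covers all these cases.

Next we show that $|\Delta_\ell(v^{\otimes4})|=O(n^{-1/10})$. We use downward induction on $\ell$, and so may assume $\mathbb E_h\langle v,x_\ell\rangle^4\le4+|\kappa|$ for all unit $v$. Since $\sum|v_i|\le\sqrt n$, entries with a repeated index contribute $O(n^{-1/9})$.

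For distinct indices, write $\sigma=at+a_3\mathrm{He}_3+(\text{rank at least }5)$. The entry's function is then a combination of terms $x_ix_jx_k\mathrm{He}_3(x_l)$, plus an odd function of rank at least 8. The latter contributes $O(n^2\cdot n^{-2-1/9})$. For the former, write
$$x_ix_jx_k\mathrm{He}_3(x_l)=x_ix_jx_k\Big(x_l^3-\frac{3|x|^2x_l}{n+8}\Big)+3\Big(\frac{|x|^2}{n+8}-1\Big)x_ix_jx_kx_l .$$

The first term is harmonic of degree 6, with a coefficient tensor of norm at most 1. Its $\mathbb E_h$ is the inner product of that tensor with a Haar rotation of $\mathbb E_h\mathrm{He}_6(y_{\ell+1})$, or is zero if $\ell=L$. Harmonics of degree 6 form an irreducible representation of dimension $\Theta(n^6)$. By Schur orthogonality, (2) and (F3), all these expectations are at most $n^{-2-1/10}$, except with probability $n^{-\omega(1)}$. They contribute $O(n^{-1/10})$.

In the second term, the factor in parentheses is $\tilde O(n^{-1/2})$ outside a set of $h$ of measure $n^{-\omega(1)}$, by Lemma A.1 and Markov's inequality. By Newton's identities, the sum of $v_iv_jv_kv_lx_ix_jx_kx_l$ over distinct indices is $O(\langle v,x\rangle^4+(\sum v_i^2x_i^2)^2)$. This has mean $O(1)$ by the induction hypothesis, so the contribution is $\tilde O(n^{-1/2})$.

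Unrolling the recursion now gives
$$T_\ell(v^{\otimes4})=\kappa\sum_{j=0}^{L-\ell}a^{4j}\sum_{w}\langle w,v\rangle^4+O(n^{-1/10}),$$
where the inner sum is over the rows $w$ of $W_{\ell+j}\cdots W_{\ell+1}$, read as $I$ when $j=0$.

Rows with $|\langle w,v\rangle|<n^{-1/10}$ contribute $O(n^{-1/5})$. At most $n^{3/10}$ rows remain. With probability $1-n^{-\omega(1)}$, all pairwise inner products of rows are $\tilde O(n^{-1/2})$, so $\sum\langle w,v\rangle^2\le1+o(1)$ over the remaining rows. This proves the first claim of (c). The second follows from the first and (a), which closes the induction. ∎

**Proposition B.3.** Fix $B\ge5$, and take $\psi$ from Lemma 4.3 with $K\ge4B+4$. With probability $1-O(n^{-1/10})$ over the weights, the following holds for each $\ell$. Suppose that $|\hat x_{\ell-1}-x_{\ell-1}|=O(n^{2-B})$ and $|x_{\ell-1}|\le2\sqrt n$, outside a set of $h$ of measure $e^{-cn^{1/5}}$. Then in polynomial time, with probability $1-n^{-\omega(1)}$, the extension step finds every row of $W_\ell$, up to sign, within $O(n^{5/2-B})$.

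*Proof.* The procedure is rotation-equivariant, so we analyze it in the basis in which the rows of $W_\ell$ are $e_1,\dots,e_n$. The tensor $T=\mathrm{avg}\,\mathrm{He}_4(\hat x_{\ell-1})$ is then within $o(1)$ of $T_\ell$ in Frobenius norm. Let $\delta$ be a small constant, and let $b$ be a constant much larger than $\delta^{-2}$.

*Finding candidates.* Put $T_{jk}=T(e_j,e_k,\cdot,\cdot)$ and $\Gamma=\sum_{j,k}T_{jk}^2$. Let $P$ project onto the eigenvectors of $\Gamma$ with eigenvalue at most $b^2$. Lemma B.2(b) gives $\Gamma_{ii}=O(1)$, so $|e_i-Pe_i|=O(1/b)$ for every $i$.

Draw independent normals $\xi_{jk}$, and compute an eigenvector of largest absolute eigenvalue of $\sum_{j,k}\xi_{jk}PT_{jk}P$. Fix $i$. Since $\sum(PT_{jk}P)^2\preceq P\Gamma P\preceq b^2I$, (F4) shows that the sum of the terms other than $(i,i)$ has norm at most $2b\sqrt{\log n}$ with probability at least $1/2$. Independently, $\xi_{ii}\ge b^2\sqrt{\log n}$ with probability $n^{-O(1)}$.

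When both events occur, the matrix is $\xi_{ii}(\kappa e_ie_i^\top+O(1/b))$, and the eigenvector is within $O(1/b)$ of $\pm e_i$. Polynomially many repetitions produce such a candidate for every $i$.

*Discarding false candidates.* Keep a candidate $v$ only if $|T(v^{\otimes4})|\ge(1-\delta^2)|\kappa|$. By Lemma B.2(c) this quartic form is bounded on the sphere, and hence $O(1)$-Lipschitz there. So the candidates just described are kept. By the same lemma, every kept vector is within $2\delta$ of some $\pm e_i$. Choose one vector from each cluster, identifying opposite clusters.

*Refining.* Write $y=y_\ell$ and $\Phi(w)=w-\mathbb E_h[\psi(\langle w,y\rangle)y]$. All entries of $\psi(y_i)y$ and $(\psi'(y_i)-1)yy^\top$ have rank at least $K$ as functions of $x_\ell$. By Lemmas B.1 and B.2(a),
$$|\Phi(e_i)-e_i|\le n^{-B},\qquad\|\nabla\Phi(e_i)\|=o(1).$$
By the fourth moment bound in Lemma B.2(c), $\nabla\Phi$ is $O(1)$-Lipschitz. So for small $\delta$, the map $\Phi$ contracts by a factor $1/2$ within distance $2\delta$ of $e_i$. The same holds at $-e_i$, since $\Phi$ is odd. Using samples of $\hat x_{\ell-1}$ perturbs each iteration by $O(n^{5/2-B})$, and the claim follows after $O(\log n)$ iterations. ∎

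## C Proof of Lemma 4.2

We remove the two rotations adjacent to layer $\ell$, and then estimate an integral over a sphere. The constants $k,k',J,K$ are chosen in this order, and depend only on $C$ and $B$.

**Step 1: the shallow side.** View $v$ as a function of $x_{\ell-1}$ determined by $W_1,\dots,W_{\ell-1}$. The variable $u\,b(x_\ell)$ is deep for layer $\ell-1$. By Lemma A.2 we may replace $v$ by $v_{\le k}$ at a cost of $O(n^{-B})$, for large $k$. By (F2),
$$v_{\le k}(W_\ell^\top y)=\sum_{|\beta|\le k}c_\beta(|y|)\,y^\beta .$$
The functions $c_\beta$ are determined by $W_1,\dots,W_\ell$. For $R\ge1$ they satisfy $|c_\beta(R)|\le n^{O(k)}N(R)$, where $N(R)$ is the $L^2$ norm of $v$ on the sphere of radius $R$.

Set $c_\beta(R)=0$ whenever $R<1$ or $N(R)>n^{C+1}$. Since $N(|x_{\ell-1}|)$ is $C$-tame, this changes a tame variable on an event of probability $n^{-\omega(1)}$, which is negligible.

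It now suffices to show, for an arbitrary constant $B'$, that $\|\mathbb E_h[uF(x_\ell)]\|_2=O(n^{-B'})$ whenever
$$F(x)=b(x)\,\sigma(x)^\beta\,\gamma(|\sigma(x)|^2).$$
Here $|\beta|\le k$, and $\gamma$ is a function bounded by 1 and determined by $W_1,\dots,W_\ell$.

**Step 2: the deep side.** By Lemma A.2 we may replace $F$ by $F_{\le k'}$, for large $k'$. By Lemma A.1 we may ignore radii $R$ with $|R^2-n|>\sqrt n\log n$. By (F2), it remains to show that
$$\mathbb E_{|x|=R}\big[x^\alpha\sigma(x)^\beta\,b(x)\,\gamma(|\sigma(x)|^2)\big]=O(n^{-B''})\tag{3}$$
for the other radii, for all $|\alpha|\le k'$, and for an arbitrary constant $B''$.

**Step 3: the integral.** Let $t$ be the coordinate that carries the null function $\varphi$. Let $z$ collect the boundedly many other coordinates that appear in $x^\alpha\sigma(x)^\beta b(x)$. Choose a block of $N=\lfloor n^{1/3}\rfloor$ further coordinates. Put $\nu(t)=(t^2,\sigma(t)^2)$, and let $S$ be the sum of $\nu$ over $t$, $z$ and the block.

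Given these coordinates, the rest are uniform on a sphere of squared radius $R^2-S_1$. So the conditional mean of $\gamma(|\sigma(x)|^2)$ is a function of $S$. The event $S_1>2N$ has probability $e^{-cN}$. Off this event, the density ratio in (F1) is a bounded function of $S_1$. Up to $n^{-\omega(1)}$, the left side of (3) therefore equals an expectation over independent Gaussians,
$$\mathbb E\Big[t^{j}\sigma(t)^{j'}\varphi(t)\ g(z)\ \tilde\gamma\Big(\nu(t)+\sum_i\nu(z_i)+S_N\Big)\Big].$$
Here $j\le k'$, $j'\le k$, the function $g$ has polynomial growth, and $|\tilde\gamma|=O(1)$.

The functions $1,t^2,\sigma^2$ are linearly independent. By Lemma A.3, the function $w\mapsto\mathbb E\tilde\gamma(w+S_N)$ is uniformly within $O(e^{-cN})$ of a function whose $J$-th derivatives are $O(N^{-J/2})$. For fixed $z$, expand the latter in powers of $\nu(t)$, up to order $J-1$. Each term is a polynomial in $t$ and $\sigma(t)$. It integrates to zero against $t^j\sigma(t)^{j'}\varphi(t)$ if $K\ge k+k'+2J$. The remainder contributes $O(N^{-J/2})$, which proves (3) for $J\ge6B''$. ∎

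## D The correction step and the proof of Theorem 4.1

Call $h$ *good* if $|x_\ell|\le2\sqrt n$ for all $\ell$, and
$$\tfrac12\Lambda^{m-i}\le\|J_{m,i}\|\le n\Lambda^{m-i}\qquad\text{for all }1\le i\le m\le L.$$

**Lemma D.1.** With probability $1-e^{-cn^{1/5}}$ over $h$ and the weights, $h$ is good. In particular, the entries of the *normalized Jacobians* $\Lambda^{i-m}J_{m,i}$ are 1-tame.

*Proof.* Let $b_m$ be a unit vector that depends only on $y_m$, and put
$$b_\ell=J_{m,\ell}^\top b_m=D_\ell W_{\ell+1}^\top b_{\ell+1}.$$
Let $P_\ell$ and $Q_\ell$ be the squared lengths of the components of $b_\ell$ parallel and orthogonal to $y_\ell$. The matrix $W_{\ell+1}$ is independent of $(y_{\ell+1},b_{\ell+1})$. So
$$x_\ell=|x_\ell|\,\zeta,\qquad W_{\ell+1}^\top b_{\ell+1}=\pm\sqrt{P_{\ell+1}}\,\zeta+\sqrt{Q_{\ell+1}}\,\zeta',$$
where $(\zeta,\zeta')$ is a uniform orthonormal pair.

Put $\eta=n^{-2/5}$. Represent the pair by a Gaussian matrix and apply Bernstein's inequality, as in Lemma A.1. Except with probability $e^{-cn\eta^2}$,
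$$|b_\ell|^2=P_{\ell+1}\mathbb E[\xi^2D^2]+Q_{\ell+1}\chi+O(\eta)|b_{\ell+1}|^2,\qquad P_\ell=\mu^2P_{\ell+1}+O(\eta)|b_{\ell+1}|^2 .$$
So each step multiplies the column vector $(P,Q)$ by $H+O(\eta)$, where
$$H=\begin{pmatrix}\mu^2&0\\ \mathbb E[\xi^2D^2]-\mu^2&\chi\end{pmatrix}.$$
This matrix is nonnegative by Cauchy–Schwarz, and $\|H^j\|=O(L\Lambda^{2j})$ for $j\le L$. Expanding a product of $j$ perturbed factors shows that it equals $H^j+O(L^3\eta\Lambda^{2j})$, and $L^3\eta=o(1)$.

Taking $b_m=e_1,\dots,e_n$ gives $\|J_{m,i}\|_F^2=O(nL\Lambda^{2(m-i)})$. Taking $b_m$ parallel to $y_m$ if $\mu^2\ge\chi$, and orthogonal to it otherwise, gives the lower bound. Tameness follows because $\|J_{m,i}\|\le e^{O(L)}$ always. ∎

Fix $m$. For $j\le m$, let $\partial$ denote a *scaled derivative* $\Lambda^{j-m}\,\partial/\partial(W_j)_{pq}$, taken with the datapoint $x_0$ held fixed. At any weights, $\partial y_\ell=0$ for $\ell<j$, and
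$$\partial y_\ell=\Lambda^{j-m}x_{j-1,q}\,J_{\ell,j}e_p\quad(\ell\ge j),\qquad \partial x_\ell=D_\ell\,\partial y_\ell,$$
$$\partial J_{\ell',\ell}=\sum_{\ell\le t<\ell'}J_{\ell',t+1}\,\partial(W_{t+1}D_t)\,J_{t,\ell}.$$
Repeated use of these formulas gives the following structure.

**(S)** Every entry of $s_{i,r}$ and $M_{i,r}$, and of their first and second scaled derivatives, is a sum of $n^{O(1)}$ products of $O(1)$ factors. Each factor is an entry of a normalized Jacobian, a weight, a coordinate of some $x_\ell$, a bounded function of such a coordinate, or a nonpositive power of $\Lambda$. The two $O(1)$'s are absolute constants.

The next lemma is the heart of the proof.

**Lemma D.2.** For every constant $B$, if $K$ in Lemma 4.3 is large enough, the following holds with probability $1-O(1/n)$. At the true weights, for all $i,j\le m\le L$ and all $p,q,r$,
$$|\mathbb E_hs_{i,r}|\le n^{-B},\qquad\big|\mathbb E_h\partial s_{i,r}-\mathbf 1_{j=i,\,p=r}\,\mathbb E_hM_{i,r}\,e_q\big|\le n^{-B}.$$

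*Proof.* We apply Lemma 4.2 at three layers, in the same way each time. To apply it at layer $\ell$, expand the expression in coordinates. Take the explicit entries of $W_\ell$ and $W_{\ell+1}$ outside $\mathbb E_h$, and bound them by 1. Note that $J_{m,\ell'}$ and $x_{\ell'}$ are deep for $\ell'>\ell$. Everything the encoder computes from its first $\ell-1$ layers is shallow, including derivatives.

By (S) and Lemma D.1, there are $n^{O(1)}$ terms, and their deep and shallow factors are $O(1)$-tame, with absolute exponents. So terms containing a null factor can be dropped, with an $L^2$ error that is an arbitrarily small power of $n$. Markov's inequality and a union bound then give the lemma. Multiplying a null function by $t$ or $t^2$ only lowers $K$ by at most two.

Write $\Omega=1-\sum_d\omega(x_{i-1,d})$, with $\Omega=1$ if $i=1$.

*Layer $m$.* Apart from $\psi(y_m)$ and explicit entries of $W_m$, all factors of $s_{i,r}$ are shallow for layer $m$, and so are their derivatives. Since $\psi\circ\sigma$ is null, $\mathbb E_hs_{i,r}$ is negligible. So is every term of $\mathbb E_h\partial s_{i,r}$ in which $\psi$ is not differentiated. In the remaining term we may replace $\psi'$ by 1, because $\psi'\circ\sigma-1$ is null. This leaves
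$$\mathbb E_h\big[\langle\partial y_m,k_{i,r}\rangle\,\phi(x_{i,r})\,\Omega\,x_{i-1}\big].\tag{4}$$

*Layer $i$.* Suppose that $i<m$. The vector $k_{i,r}$ consists of deep factors and entries of $W_{i+1}$, while $\Omega x_{i-1}$ is shallow.

If $j>i$, then $\partial y_m$ is deep, except for a factor $x_{i,q}$ when $j=i+1$. Since $\phi$ is null, (4) is negligible.

If $j\le i$, then
$$\partial y_m=\Lambda^{m-i}\sum_{r'}k_{i,r'}\,D(x_{i,r'})\,\partial y_{i,r'} ,$$
and $\Lambda^{m-i}\partial y_i$ consists of tame shallow factors and entries of $W_i$. The terms with $r'\ne r$ are negligible because $\phi$ is null. In the term $r'=r$ we may replace $\phi D$ by 1. This leaves
$$\mathbb E_h\big[|k_{i,r}|^2\,\Lambda^{m-i}\partial y_{i,r}\,\Omega\,x_{i-1}\big].\tag{5}$$
For $i=m$, expression (4) already equals (5).

*Layer $i-1$.* The factor $|k_{i,r}|^2$ is deep for this layer. If $j<i$, then
$$\partial y_{i,r}=\sum_e(W_i)_{re}\,D(x_{i-1,e})\,\partial y_{i-1,e},$$
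and $\Lambda^{m-i}\partial y_{i-1}$ consists of tame shallow factors and entries of $W_{i-1}$. Moreover,
$$D(x_{i-1,e})\,\Omega=\big((1-\omega)D\big)(x_{i-1,e})-\sum_{d\ne e}D(x_{i-1,e})\,\omega(x_{i-1,d}).$$
Every term on the right has a null factor, so (5) is negligible.

If $j=i$, then $\Lambda^{m-i}\partial y_{i,r}=\mathbf 1_{p=r}\,x_{i-1,q}$. Since $\omega$ is null, we may replace $\Omega$ by 1. Then (5) becomes $\mathbf 1_{p=r}\,\mathbb E_hM_{i,r}\,e_q$. ∎

**Lemma D.3.** With probability $1-O(n^{-1/10})$, we have $\mathbb E_hM_{i,r}\succeq cn^{-6}I$ for all $m,i,r$.

*Proof.* For $i=m$ this follows from Lemma B.2(a). For $i<m$, the vector $W_{i+1}e_r$ is uniform and independent of $J_{m,i+1}$. Its inner product with the top right singular vector of $J_{m,i+1}$ exceeds $n^{-3}$ in absolute value, except with probability $O(n^{-5/2})$.

By Lemma D.1, Markov's inequality and a union bound, with probability $1-O(1/n)$ we have $\Pr_h[|k_{i,r}|<cn^{-3}]\le n^{-1/4}$ for all $m,i,r$. By Lemma B.2(a) and (c), removing a set of this measure leaves $\mathbb E_h\langle v,x_{i-1}\rangle^2\ge1-o(1)$ for every unit $v$. ∎

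**Lemma D.4.** Let $h$ be good and let $\varepsilon_m\le n^{-4}$. Then $|\hat y_\ell-y_\ell|\le n^2\varepsilon_m\Lambda^{\ell-m}$ for $\ell\le m$. Moreover, $\hat s_{i,r}$, $\hat M_{i,r}$ and their first and second scaled derivatives are $O(n^{C_0})$, where $C_0$ is an absolute constant.

*Proof.* The differences $d_\ell=\hat y_\ell-y_\ell$, with $d_0=0$, satisfy
$$d_\ell=W_\ell D_{\ell-1}d_{\ell-1}+(\hat W_\ell-W_\ell)\hat x_{\ell-1}+O(|d_{\ell-1}|^2).$$
By induction,
$$|d_\ell|\le\sum_{j\le\ell}n\Lambda^{\ell-j}\cdot O(\sqrt n\,\varepsilon_m+n^4\varepsilon_m^2)\,\Lambda^{j-m}\le n^2\varepsilon_m\Lambda^{\ell-m}.$$
So each factor $\hat W_{\ell+1}\hat D_\ell$ is within $O(n^2\varepsilon_m)$ of $W_{\ell+1}D_\ell$. Expanding the product in these perturbations gives
$$\|\hat J_{\ell',\ell}\|\le n\Lambda^{\ell'-\ell}\big(1+O(n^3\varepsilon_m)\big)^L\le2n\Lambda^{\ell'-\ell}.$$
Now apply (S) at the estimated weights. ∎

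**Proof of Theorem 4.1.** Take $B\ge A+4$, larger than a suitable absolute constant. Choose $K$ large enough for Proposition B.3, and for Lemma D.2 with exponent $2B$.

With probability $1-O(n^{-1/10})$, the weights satisfy all the preceding lemmas, and $\Pr_h[h\text{ is not good}]\le e^{-cn^{1/5}}$. With overwhelming probability every sample drawn is good. So Hoeffding's inequality applies with the bounds of Lemma D.4, and $n^{O(B)}$ samples estimate each average over good $h$ within $n^{-2B}$. At the true weights, the quantities in Lemmas D.2 and D.3 are at most $e^{O(L)}(n+|h|)^{O(1)}$. Restricting to good $h$ therefore changes their means negligibly.

Since $\sigma,\psi$ are odd and $\phi,\omega$ are even, the algorithm commutes with signed permutations of the hidden units. We may therefore relabel its estimates and assume that $\Pi_\ell=I$. We show by induction that $\varepsilon_m\le n^{-B}$ at the end of stage $m$.

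*Extension.* By the induction hypothesis and Lemma D.4, $|\hat x_{m-1}-x_{m-1}|=O(n^{2-B})$ for good $h$. For $m=1$ there is no error at all. Proposition B.3 gives $\|\hat W_m-W_m\|_F=O(n^{3-B})$. The scaled errors of the older layers grow by a factor $\Lambda$. Hence $\varepsilon_m\le n^{4-B}$ after this step.

*Correction.* Let $z$ be $\Lambda^{m-i}$ times the error in row $r$ of $\hat W_i$, and let $M=\mathbb E_hM_{i,r}$. Apply Taylor's theorem along the segment from $W$ to $\hat W$. Lemmas D.2 and D.4 give
$$\mathrm{avg}\,\hat s_{i,r}=Mz+O\big(n^{C_1}(\varepsilon_m^2+n^{-2B})\big),\qquad\mathrm{avg}\,\hat M_{i,r}=M+O\big(n^{C_1}(\varepsilon_m+n^{-2B})\big),$$
where $C_1$ is absolute. By Lemma D.3, $\|M^{-1}\|=O(n^6)$. So the new scaled error of the row is
$$z-(\mathrm{avg}\,\hat M_{i,r})^{-1}\,\mathrm{avg}\,\hat s_{i,r}=O(n^{C_1+14-2B}).$$
For $B\ge C_1+15$ this restores $\varepsilon_m\le n^{-B}$, which completes the induction.

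Taking $m=L$ proves part 1, and Lemma D.4 gives part 2. For part 3, the log-density $\log\hat p(x)$ of $f^{-1}(h)$ is, up to a constant,
$$-\tfrac12|\hat x_L|^2+\sum_\ell\Big(\log|\det\hat W_\ell|+\sum_r\log D(\hat x_{\ell,r})\Big).$$
On good inputs this differs from the true log-density $\log p(x)$ by $O(n^{3-B})$. The total variation distance $\mathbb E_h(1-\hat p/p)_+$ is therefore at most $n^{-A}$.

There are $L$ stages, and each has polynomial cost with an exponent depending only on $\sigma$ and $A$. ∎

## E Proof of Theorem 5.1

We may assume that $L\ge2$. Given $(h,h')$, the pair $(x,x')$ is uniform among pairs with Gram matrix $nG_0$. The law of $G_0$ depends on $(h,h')$ only through $G_{L-1}$. So it suffices to compare two copies $G_\ell,\tilde G_\ell$ of the chain in Lemma A.1, started from independent values of $G_{L-1}$.

Drive both copies with the same Gaussian matrices down to layer 1. Except with probability $e^{-cn^{1/5}}$, both stay within $n^{-2/5}$ of $I$. In that region each step is a strict contraction, by the derivative bound following (1). Hence $\|G_1-\tilde G_1\|=O(e^{-cL})$.

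The last step turns this into a bound in total variation. Fix $G_1=G$ and a function $\Phi$ with $|\Phi|\le1$. Let $A$ consist of $N=\lfloor n^{1/3}\rfloor$ rows of $[x_1\ x_1']$, and put
$$(S,S')=\big(A^\top A,\ \sigma(A)^\top\sigma(A)\big).$$
Given $A$, the other rows are uniform with Gram matrix $nG-S$. So, by (F1),
$$\mathbb E[\Phi(G_0)\mid G_1=G]=\mathbb E_{A\text{ Gaussian}}\big[\varrho_G(S)\,\tilde\Phi(nG-S,S')\big],$$
where $\tilde\Phi$ is bounded by 1 and does not depend on $G$.

At a cost of $e^{-cN}$, multiply $\varrho_G$ by a Lipschitz cutoff that equals 1 for $\mathrm{tr}\,S\le3N$ and 0 for $\mathrm{tr}\,S\ge4N$. The product is bounded, and is $n^{O(1)}$-Lipschitz in $(G,S)$.

Lemma A.3 applies to $(S,S')$, because the functions
$$1,\quad s^2,\quad st,\quad t^2,\quad\sigma(s)^2,\quad\sigma(s)\sigma(t),\quad\sigma(t)^2$$
are linearly independent. So translating $S$ by $n(\tilde G_1-G_1)$ changes the law of $(S,S')$ by $O(n\|G_1-\tilde G_1\|+e^{-cN})$ in total variation. After this translation, the arguments of $\tilde\Phi$ agree in the two copies. The two conditional expectations therefore differ by at most $n^{O(1)}e^{-cL}$, which proves the first claim.

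It follows that $|\mathbb E[l(h)l(h')\Psi(x,x')]|\le2\epsilon_L$ for every fixed $\Psi$ with $|\Psi|\le1$. For part 1, take $\Psi$ to be the indicator of being neighbors. For part 2, take $\Psi=\mathsf k$, and note that the supremum equals $R^2\,\mathbb E_{h,h'}[l(h)l(h')\mathsf k(x,x')]$. ∎
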